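# The Sign of the Determinant Decides Bounded Discrete-Time MRAC Without Switching or a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariable model reference adaptive control (MRAC) usually relies on structural knowledge of the input gain. A recent design based on data informativity needs none, but it uses rank tests and the time index. We determine what must be known when the adaptive law is continuous and time-invariant and has to work from every initial state. We consider discrete-time plants with measured state that satisfy the matching equations, with parameters in a known compact set and a square invertible gain. If the bound on the state matrix is large enough to admit integrators, an ultimately bounded law exists *if and only if* the sign of the determinant of the gain is known. With this one bit, a single law keeps all signals bounded under bounded references and disturbances. Without disturbances, it tracks every sum of a prescribed number of sinusoids. It also achieves tracking and gain convergence almost surely for bounded i.i.d. references whose support has interior. Some restriction on the reference is unavoidable. If the gain can be any planar rotation, no ultimately bounded law of this kind tracks all periodic references, even when the state matrix is known and stable.

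## I. Introduction

For a single input, classical MRAC requires the sign of the input gain. For several inputs there is no agreed counterpart of this assumption, and each design brings its own sufficient condition [3].

Wang, Baldi and van Waarde [1] removed these conditions by means of data informativity. Their gains converge whenever the matching equations are solvable. To achieve this, their law tests subspace inclusions, counts time, and permanently stores its first informative samples. Its extension to noisy continuous-time plants [2] uses prerecorded data and prescribed sampling instants.

Classical robust laws have a property that is lost in this exchange. They are continuous, time-invariant systems that work from every internal state, so they recover after a change of the plant or a corruption of their memory. This paper asks how much structural knowledge that property requires.

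### A. State of the art on prior knowledge in MRAC

Common assumptions are a known matrix that makes the gain positive definite, or known signs of all $m$ leading principal minors [3], [4]. Universal controllers [5]–[7] avoid them by a search. The search is driven by a monotone variable, so there is no ultimate bound independent of the initial state.

Other designs avoid singular estimates by discontinuous rules [8], [9]. The determinant of the gain is central to the regressor-mixing designs [10], [11], which work in continuous time and use excitation conditions. Exponential bounds under noise are known for convex parameter sets, and for switching between such sets [12]. To our knowledge, none of this work identifies an assumption that is both necessary and sufficient.

### B. State of the art on topological obstructions

Degree and homotopy arguments give necessary conditions for stabilization [13], [14] and for ultimate boundedness [15]. Kvalheim [16] observed that a whole family of asymptotically stable vector fields can be deformed to a single one without creating zeros.

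This suggests that a known sign of the determinant cannot suffice, because the matrices with positive determinant contain noncontractible loops. We show that in discrete time this expectation is wrong for boundedness, and right for the tracking of every reference.

### C. Contributions

We consider matched discrete-time plants with measured state, square invertible gain and known parameter bounds.

- We prove that a known sign of the determinant is sufficient for a continuous, time-invariant, ultimately bounded law. It is also necessary if the class contains integrators (Theorem 1). The law is robust to bounded disturbances. Without disturbances, it tracks sums of a prescribed number of sinusoids with unknown frequencies, and it gives tracking and gain convergence for rich references.
- The main tool is a nonlinear iteration that is dead-beat for the correct gain and does not stall for any estimate, including singular ones (Lemma 3).
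- We prove that tracking *every* reference requires a stronger topological condition (Theorem 2). This condition fails for planar rotations, and the number of bits it requires is unbounded in $m$ (Corollary 1).

The law is an existence construction. Its dimension is very large, and it is not proposed for implementation.

### D. Outline

Sections II and III contain preliminaries and the problem. Section IV constructs the iteration. Section V proves the main theorem, and Section VI treats arbitrary references. Section VII concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the induced and Frobenius norms, and $\|\cdot\|_\infty$ for the supremum norm of a sequence. The pseudoinverse of $M$ is $M^\dagger$. The invertible $m\times m$ matrices form $GL_m$, and $\mathbb S^m$ is the unit sphere of $\mathbb R^{m+1}$. The Brouwer degree at $0$ is denoted by $\deg$.

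### B. Two known results

An input is *persistently exciting of order $n+1$* if its windows of length $n+1$ span $\mathbb R^{m(n+1)}$.

**Lemma 1** ([17, Corollary 2]). If a controllable system with $n$ states and $m$ inputs is driven by such an input, then its state-input pairs span $\mathbb R^{n+m}$.

**Lemma 2** ([18], [19]). Let $f$ be a continuous self-map of a Euclidean space and let $p$ be prime. If an open ball $\mathbb B$ contains all fixed points of $f^p$, then
$$\deg(I-f^p,\mathbb B)\equiv\deg(I-f,\mathbb B)\pmod p.$$

We also use the elementary dimension theory of semialgebraic sets, which are finite unions of smooth manifolds [20].

## III. Problem Formulation

Consider the plant and the reference model
$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t)+w(t),\qquad x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),$$
where $x,x_{\rm m},w\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The tracking error is $e=x-x_{\rm m}$. Throughout, $A_{\rm m}$ is Schur, $(A_{\rm m},B_{\rm m})$ is controllable, and $B_{\rm m}$ has full column rank.

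The matching equations $A_{\rm s}+B_{\rm s}K=A_{\rm m}$, $B_{\rm s}L=B_{\rm m}$ are then solvable exactly when
$$A_{\rm s}=A_{\rm m}+B_{\rm m}\Theta,\qquad B_{\rm s}=B_{\rm m}\Lambda,\qquad \Lambda\in GL_m .$$
The solution is $K=-\Lambda^{-1}\Theta$, $L=\Lambda^{-1}$. We identify the plant with $\theta=[\Theta\ \ \Lambda]$. The prior knowledge is that $\theta$ belongs to
$$\mathcal P=\{[\Theta\ \ \Lambda] : \|\Theta\|_F\le\kappa,\ \Lambda\in\mathcal L\},$$
where $\mathcal L\subset GL_m$ is nonempty and compact.

**Definition 1.** A *stationary law* is a system
$$\chi(t+1)=\alpha(\chi(t),x(t),r(t)),\qquad u(t)=\beta(\chi(t),x(t),r(t)),$$
with $\alpha,\beta$ continuous and $\chi$ in a Euclidean space of any dimension. Put $\xi=(x,\chi)$. The law is *ultimately bounded* on a set of plants if there is an $R$ such that, for $r=0$ and $w=0$, we have $\limsup_t|\xi(t)|<R$ for all these plants and all $\xi(0)$.

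Since $\chi(0)$ is arbitrary, the law cannot rely on a correctly initialized counter or on the accuracy of stored data.

We use two classes of references. The class $\mathcal R_q$ consists of the sequences
$$r(t)=\sum_{i=1}^q(r_i\cos\omega_it+r_i'\sin\omega_it),\qquad r_i,r_i'\in\mathbb R^m,\quad \omega_i\in[0,\pi].$$
Such a sequence obeys the recurrence with characteristic polynomial
$$\prod_{i=1}^q(\lambda^2-2\lambda\cos\omega_i+1).\tag{1}$$

A bounded reference is *rich* if there is a nonempty open set $\mathcal O\subset\mathbb R^m$ such that every sequence $\mathbb Z\to\mathcal O$ is a pointwise limit of shifts $r(\cdot+t_j)$ with $t_j\to\infty$. By the Borel–Cantelli lemma, a bounded i.i.d. sequence whose support has interior is almost surely rich.

**Problem 1.** Characterize the sets $\mathcal L$ for which some stationary law is ultimately bounded on $\mathcal P$. For these sets, construct a law that also achieves tracking and gain convergence, and decide whether tracking can hold for every bounded reference.

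## IV. A Dead-Beat Iteration That Never Stalls

We begin with a simpler problem. The update $u^+=u-\hat\Lambda^{-1}y$ cancels the error $y=\Lambda u-r$ in one step if $\hat\Lambda=\Lambda$. An estimator may, however, pass through singular matrices, where the update must be redefined. If the redefined step vanishes at some $y\ne0$, the input can stop moving, and no new information arrives.

The next lemma avoids this with one extra scalar $z$. Write $\zeta=(y,z)\in\mathbb R^{m+1}$ and $\check\Lambda=\operatorname{diag}(\Lambda,1)$.

**Lemma 3.** Suppose that $\det$ has one sign on $\mathcal L$. Then there exist $\mu\in(0,1)$, $\nu\in\mathbb N$ and a locally Lipschitz map $G:\mathbb R^{m\times m}\times\mathbb R^{m+1}\to\mathbb R^{m+1}$ such that:

1. For all $\Lambda\in\mathbb R^{m\times m}$, we have $G(\Lambda,2\zeta)=2G(\Lambda,\zeta)$ and $\mu|\zeta|\le|G(\Lambda,\zeta)|\le|\zeta|/\mu$.
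2. For $\Lambda\in\mathcal L$, the $\nu$-th iterate of $g_\Lambda(\zeta)=\zeta-\check\Lambda G(\Lambda,\zeta)$ is zero.

*Proof.* We first construct $g_\Lambda$, and then $G$.

*Step 1: a sweep of gains.* Choose finitely many $\Lambda_j\in\mathcal L$ such that each $\Lambda\in\mathcal L$ satisfies $\|\Lambda\Lambda_j^{-1}-I\|_2\le1/2$ for some $j$. The matrices $\Lambda_j^{-1}$ lie in one component of $GL_m$. Hence there is a smooth $1$-periodic curve $Q:\mathbb R\to GL_m$ that rests at each of them. It follows that, for some $\varepsilon\in(0,1)$, every $\Lambda\in\mathcal L$ satisfies
$$\|\Lambda Q(s)-I\|_2\le 1/2\tag{2}$$
on a closed interval of length $\log_2(1+\varepsilon)$ and on its integer translates.

*Step 2: the map $g_\Lambda$.* Let
$$\sigma(p)=\frac{(2p,\ |p|^2-1)}{|p|^2+1}$$
identify $\mathbb R^m\cup\{\infty\}$ with $\mathbb S^m$, and let $C_P=\sigma(\{P<|p|\le\infty\})$. Fix $P$ so large that any two points of the cap $C_{P/2}$ have inner product at least $(1+\varepsilon/2)/(1+\varepsilon)$. Their distance is then less than $1$.

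Let $h:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,P]$ and to $1$ on $[2P,\infty)$. For $M\in GL_m$ and $\tau\in[0,1]$, define $S_{M,\tau}:\mathbb S^m\to\mathbb S^m$ by fixing $\sigma(\infty)$ and setting
$$S_{M,\tau}(\sigma(p))=\sigma\big(p+[\tau+(1-\tau)h(|p|)](M-I)p\big).$$
This is locally Lipschitz in all arguments. Indeed, near $\infty$ it reads $p'\mapsto|p'|^2Mp'/|Mp'|^2$ in the chart $p'=p/|p|^2$.

For $\Lambda\in GL_m$ and $\zeta\ne0$, put $\bar\zeta=\zeta/|\zeta|$ and $M=\Lambda Q(\log_2|\zeta|)$. Define
$$g_\Lambda(\zeta)=\tfrac{1+\varepsilon}{2}\,|\zeta|\,\big(\bar\zeta-S_{M,0}(\bar\zeta)\big),\qquad g_\Lambda(0)=0 .$$

*Step 3: the dead-beat property.* Let $\Lambda\in\mathcal L$. The map $g_\Lambda$ vanishes outside the cone $\mathcal K=\{\zeta\ne0:\bar\zeta\in C_P\}$. Direct calculation gives $|g_\Lambda(\zeta)|^2=(1+\varepsilon)\zeta^\top g_\Lambda(\zeta)$. Thus, if both $\zeta$ and $g_\Lambda(\zeta)$ lie in $\mathcal K$, then
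$$(1+\varepsilon/2)|\zeta|\le|g_\Lambda(\zeta)|\le(1+\varepsilon)|\zeta|.\tag{3}$$

Suppose that $\zeta\in\mathcal K$ and that (2) holds at $s=\log_2|\zeta|$. Then $S_{M,0}(\bar\zeta)\in C_{P/2}$, so $|g_\Lambda(\zeta)|<|\zeta|$. By (3), $g_\Lambda(\zeta)\notin\mathcal K$.

While an orbit stays in $\mathcal K$, the number $\log_2|\zeta|$ increases by steps between $\log_2(1+\varepsilon/2)$ and $\log_2(1+\varepsilon)$. It cannot jump over the intervals on which (2) holds. Hence every orbit leaves $\mathcal K$ within a number of steps depending only on $\varepsilon$, and it is zero one step later.

*Step 4: extension to all matrices.* Put $\psi(\zeta)=(Q(\log_2|\zeta|)y,\ z)$ and $\psi(0)=0$. For $\Lambda\in GL_m$ and $\zeta\ne0$, join $\zeta-g_\Lambda(\zeta)$ to $\check\Lambda\psi(\zeta)=(My,z)$ by three paths that avoid zero.

- Move in a straight line to $|\zeta|S_{M,0}(\bar\zeta)$. Both endpoints have positive inner product with $S_{M,0}(\bar\zeta)$.
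- Follow $|\zeta|S_{M,\tau}(\bar\zeta)$ from $\tau=0$ to $\tau=1$.
- Move in a straight line to $(My,z)$. If $y\neq0$, the first block of each endpoint is a positive multiple of $My$. If $y=0$, both endpoints equal $\zeta$.

Let $\mathcal H(\tau,\Lambda,\zeta)$, $\tau\in[0,1]$, be the concatenation, with value $0$ at $\zeta=0$. It commutes with $\zeta\mapsto2\zeta$ and is locally Lipschitz. Choose $d_0>0$ such that the closed $d_0$-neighborhood of $\mathcal L$ lies in $GL_m$, and set
$$d(\Lambda)=\min\{1,\operatorname{dist}(\Lambda,\mathcal L)/d_0\}.\tag{4}$$
Define $G(\Lambda,\zeta)=\check\Lambda^{-1}\mathcal H(d(\Lambda),\Lambda,\zeta)$ if $d(\Lambda)<1$, and $G(\Lambda,\zeta)=\psi(\zeta)$ otherwise. The two formulas agree where they meet. Statement 1 follows from compactness and scaling, and statement 2 from Step 3. ∎

Sweeping through gains is the idea behind universal controllers [6], [7]. Here the sweep is indexed by the size of the error itself, so no search variable is left behind.

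## V. MRAC with Stationary Laws

### A. Necessary and sufficient conditions for existence

Let $H=(I-A_{\rm m})^{-1}B_{\rm m}$. The plants with $\Theta=H^\dagger$ have $m$ integrators, since $A_{\rm s}H=H$.

**Theorem 1.** Let $\kappa\ge\|H^\dagger\|_F$ and $q\in\mathbb N$. The following statements are equivalent:

(i) Some stationary law is ultimately bounded on $\mathcal P$.

(ii) The determinant has the same sign at all points of $\mathcal L$.

(iii) There exist a locally Lipschitz stationary law with input $u=\hat Kx+\hat Lr+v$, and constants $C>0$ and $\lambda_0\in(0,1)$, such that for all $\theta\in\mathcal P$ and all initial states:

- a) for all bounded $r$ and $w$,
$$|\xi(t)|\le C\lambda_0^t|\xi(0)|+C(1+\|r\|_\infty+\|w\|_\infty);$$
- b) if $w=0$ and $r\in\mathcal R_q$, then $e(t)\to0$;
- c) if $w=0$ and $r$ is rich, then $e(t)\to0$, $v(t)\to0$, and $(\hat K(t),\hat L(t))$ converges to the solution of the matching equations.

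The implication (ii)⇒(iii) holds for every $\kappa\ge 0$.

Let $f_\theta$ denote the closed-loop map for $r=0$ and $w=0$. We need a standard consequence of ultimate boundedness.

**Lemma 4.** Suppose that a stationary law is ultimately bounded on a compact set of plants. Then there are an open ball $\mathbb B$ centered at $0$ and an integer $T$ such that, for all these plants, $\mathbb B$ contains all periodic points of $f_\theta$, and $f_\theta^t(\overline{\mathbb B})\subset\mathbb B$ for all $t\ge T$.

*Proof.* For each compact set $Z$, a finite subcover gives a time $T(Z)$ such that every orbit from $Z$ visits $\{|\xi|<R\}$ during $\{1,\dots,T(Z)\}$. Let $Z_0=\{|\xi|\le R\}$, and let $\mathbb B$ contain all orbits from $Z_0$ up to time $T(Z_0)$. These orbits then stay in $\mathbb B$ forever. Every periodic orbit meets $Z_0$, and we may take $T=T(\overline{\mathbb B})$. ∎

*Proof of Theorem 1.* (iii)⇒(i) follows from a).

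(i)⇒(ii). For $t\ge T$, the homotopy $I-\tau f_\theta^t$ gives $\deg(I-f_\theta^t,\mathbb B)=1$. By Lemma 2, $\deg(I-f_\theta,\mathbb B)$ is congruent to $1$ modulo every large prime, so it equals $1$.

Take $\Theta=H^\dagger$ and $J_\Lambda=I-HH^\dagger+H\Lambda H^\dagger$. Then $\det J_\Lambda=\det\Lambda$, and
$$\xi-f_\theta(\xi)=\begin{bmatrix}(I-A_{\rm m})J_\Lambda&0\\0&I\end{bmatrix}\begin{bmatrix}(I-HH^\dagger)x-H\beta(\chi,x,0)\\ \chi-\alpha(\chi,x,0)\end{bmatrix}.\tag{5}$$
The last factor does not depend on $\Lambda$. The degree is therefore a fixed integer times $\operatorname{sign}\det\Lambda$, which proves (ii).

(ii)⇒(iii) is proved in the rest of this section. ∎

### B. Design of the adaptive law and the input

Assume (ii). Enlarging $q$, we may suppose that $q\ge m(n+1)+1$. Set
$$n_0=2n+(n+1)m+q(2m+1)+2m(n+m),\qquad D=(2n_0)!\,.$$
For a signal $s$, write $\Delta s(t)=s(t)-s(t-D)$. The law acts on these increments, as in repetitive control [21].

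Let $\varphi=(x,u)$ and
$$y(t)=B_{\rm m}^\dagger\big(x(t+1)-A_{\rm m}x(t)\big)-r(t),$$
which is available at time $t+1$. The plant equation gives
$$y=\theta\varphi-r+B_{\rm m}^\dagger w,\qquad x(t+1)=A_{\rm m}x+B_{\rm m}(y+r)+(I-B_{\rm m}B_{\rm m}^\dagger)w.\tag{6}$$
The law generates a scalar signal $z$. Put $\zeta=(y,z)$ and
$$X(t)=\big(\zeta(t-D),\dots,\zeta(t-1),\ \Delta x(t),\ \Delta r(t-2q+1),\dots,\Delta r(t)\big).$$

Let $\mathcal D\supset\mathcal P$ be a closed Frobenius ball, and let $\Pi$ be the projection onto it. Given an estimate $\hat\theta=[\hat\Theta\ \ \hat\Lambda]\in\mathcal D$, use (4) to define
$$\hat L=(1-d(\hat\Lambda))\hat\Lambda^{-1},\qquad \hat K=-\hat L\hat\Theta,$$
with $\hat L=0$ when $d(\hat\Lambda)=1$. The signals $u$ and $z$ are given by
$$\begin{aligned}\eta(t)&=-G(\hat\Lambda(t),\zeta(t-D))+d(\hat\Lambda(t))\,\delta(X(t)),\\ \Delta u&=\hat K\Delta x+\hat L\Delta r+\eta_1,\qquad \Delta z=\eta_2,\end{aligned}\tag{7}$$
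where $\eta=(\eta_1,\eta_2)\in\mathbb R^m\times\mathbb R$. The Lipschitz map $\delta$ satisfies $|\delta(X)|\le|X|$ and is chosen in Lemma 5. We set $v=u-\hat Kx-\hat Lr$.

The estimator is a projection algorithm of the type used in [8]:
$$\hat\theta(t+1)=\Pi\Big(\hat\theta-\frac{(\hat\theta\Delta\varphi-\Delta y-\Delta r)\Delta\varphi^\top}{\mathcal N}\Big),\qquad \mathcal N=1+|X|^2+|\Delta\varphi|^2,\tag{8}$$
with the right-hand side evaluated at time $t$.

This is a locally Lipschitz stationary law. Its state $\chi(t)$ consists of $\hat\theta(t-1)$ and the last $t_0=D+2q$ samples of $(x,u,r,z)$. Whatever $\chi(0)$ is, we have $\hat\theta(t)\in\mathcal D$ for $t\ge0$, and the stored samples are true ones for $t\ge t_0$. From then on,
$$\begin{aligned}\Delta y&=\theta\Delta\varphi-\Delta r+B_{\rm m}^\dagger\Delta w,\\ \Delta x(t+1)&=A_{\rm m}\Delta x+B_{\rm m}(\Delta y+\Delta r)+(I-B_{\rm m}B_{\rm m}^\dagger)\Delta w.\end{aligned}\tag{9}$$
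Equations (7) and (9) form a recursion for $X$. There is a constant $\Gamma\ge1$, independent of $\theta$, $\hat\theta$ and $\delta$, such that
$$|\Delta\varphi(t)|\le\Gamma|X(t)|,\qquad |X(t+1)|\le\Gamma\big(|X(t)|+|\Delta r(t+1)|+|\Delta w(t)|\big).\tag{10}$$

### C. Orbits with uninformative data

**Definition 2.** A *silent orbit* is a solution $X$ of (7) and (9) on an interval of integers, with $w=0$, $r\in\mathcal R_q$, $\theta\in\mathcal P$ and constant $\hat\theta\in\mathcal D$, such that $(\hat\theta-\theta)\Delta\varphi=0$ at every step.

On a silent orbit the estimate is compatible with the increments of the data, so the estimator rests. As in Morse's notion of tunability [22], the aim is to show that such orbits are harmless.

This is easy if $\hat\Lambda\in\mathcal L$. Then $d(\hat\Lambda)=0$ and $\Delta y=\hat\theta\Delta\varphi-\Delta r=\hat\Lambda\eta_1$, so
$$\zeta(t)=g_{\hat\Lambda}(\zeta(t-D)),\tag{11}$$
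and $\zeta$ vanishes after $\nu D$ steps.

For the other estimates we use a dimension count, in the manner of delay-embedding theorems [23]. Such a count cannot exclude short periodic orbits. These are excluded by the delay $D$ and the lower bound on $G$.

**Lemma 5.** There exist a power $\rho>1$ of $2$ and a Lipschitz map $\delta$, with $\delta(\rho X)=\rho\delta(X)$ and $|\delta(X)|\le|X|$, such that every silent orbit on $\mathbb Z_+$ with $\hat\Lambda\notin\mathcal L$ tends to zero.

*Proof.* By (1) and (10), a silent orbit grows by at most the factor $\Gamma'=\Gamma(1+4^q)$ per step. Choose a power of two $\rho>(\Gamma')^{2n_0}$, and let $\ell=D(m+1)+n_0+1$. Consider the Lipschitz maps
$$\delta_a(X)=|X|\ \pi_a\Big(\frac X{|X|},\ \cos(2\pi\log_\rho|X|),\ \sin(2\pi\log_\rho|X|)\Big),\qquad\delta_a(0)=0,$$
where $\pi_a$ is the $\mathbb R^{m+1}$-valued polynomial of degree at most $\ell$ with coefficient vector $a\in\mathbb R^{n_a}$. Restrict $a$ to a small ball on which
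$$|\delta_a(X)|\le\mu|X|/(2\sqrt D).\tag{12}$$
We show that almost every such $a$ works. Suppose that a silent orbit with $\hat\Lambda\notin\mathcal L$ does not tend to zero.

*Step 1: two cases.* With the frequencies of $r$ fixed, $X(t+1)$ is a function of $X(t)$ that commutes with multiplication by $\rho$. In particular, $X(t)\ne0$ for all $t$. Call $X$ and $\rho^jX$ *equivalent* for $j\in\mathbb Z$. After a time shift, $X(0),\dots,X(l-1)$ are pairwise inequivalent, and one of the following holds:

- (A) $l=\ell$;
- (B) $l<\ell$, and for some $j\ge0$ we have $X(t+l)=\rho^jX(t)$ for all $t\ge0$.

*Step 2: short periods.* Suppose that (B) holds with $j=0$ and $l\mid D$. Then $X$ is $D$-periodic, so $\Delta\zeta=0$. Since $\Delta r$ is $D$-periodic and $r$ is bounded, $\Delta r=0$. Since $A_{\rm m}$ is Schur, (9) and periodicity give $\Delta x=0$. Hence $\Delta u=0$ and $\eta=0$.

Choose $t$ that maximizes $|\zeta(t-D)|$. Then $|X(t)|\le\sqrt D\,|\zeta(t-D)|$, and (7) and (12) give
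$$\mu|\zeta(t-D)|\le|G(\hat\Lambda,\zeta(t-D))|\le\tfrac\mu2|\zeta(t-D)|.$$
Thus $X=0$, a contradiction.

If $l\le2n_0$ in case (B), then $l\mid D$, and $j=0$ by the choice of $\rho$. In case (B) we may therefore assume that
$$l>2n_0,\qquad\text{and}\qquad j\neq0\ \text{ or }\ l\nmid D.\tag{13}$$

*Step 3: silence forces a recurrence.* Put $s=\Delta y+\Delta r$. By (9), $\Delta u=\Lambda^{-1}(s-\Theta\Delta x)$. Since $\hat\Lambda\ne\Lambda$, some row of $(\hat\theta-\theta)\Delta\varphi=0$ reads $c_n^\top s+c'^\top\Delta x=0$ with $c_n\neq0$. Also, $\Delta x(t+1)=A_{\rm m}\Delta x+B_{\rm m}s$. Eliminating $\Delta x$ by the Cayley–Hamilton theorem gives vectors $c_0,\dots,c_n\in\mathbb R^m$ with
$$\sum_{i=0}^nc_i^\top\big(\Delta y(t+i)+\Delta r(t+i)\big)=0\quad(t\ge0),\qquad c_n\ne0.\tag{14}$$

*Step 4: counting dimensions.* Let $\mathfrak p$ be the vector that lists $\zeta(t)$ for $-D\le t<l$, $\Delta r(t)$ for $-2q<t<l$, and $\Delta x(0)$. It determines $X(t)$ and $\Delta\zeta(t)$ for $0\le t<l$ by linear formulas. We claim that, for each $l$ and $j$, the vector $\mathfrak p$ lies in a semialgebraic set $\mathcal Y$, independent of $a$, $\theta$ and $\hat\theta$, with
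$$\dim\mathcal Y+2m(n+m)<l(m+1).\tag{15}$$

The vectors $c_i$, the sequence $\Delta r$ and the vector $\Delta x(0)$ are described by $(n+1)m+q(2m+1)+n$ parameters. Here $\Delta r$ is parametrized by the numbers $\cos\omega_i$ and $2q$ initial values. Fix these parameters.

In case (A), the values of $\zeta$ have $(D+\ell)(m+1)$ coordinates. Relation (14) imposes $\ell-n$ independent affine conditions on them, because each condition involves a new vector $y(t+n)$. The left side of (15) is thus at most
$$n_0+(D+\ell)(m+1)-\ell=\ell(m+1)-1 .$$

In case (B), the sequences with $\zeta(t+l)=\rho^j\zeta(t)$ form a space of dimension $l(m+1)$. Over $\mathbb C$, it splits into the $l$ modes $\lambda^t$ with $\lambda^l=\rho^j$. On the mode $\lambda$, the linear part of (14) is the row vector
$$(1-\lambda^{-D})\sum_{i=0}^nc_i^\top\lambda^i .$$
By (13), the first factor vanishes for at most $l/2$ modes. The second vanishes for at most $n$ modes. Hence (14), for $0\le t<l$, imposes at least $l/2-n$ independent conditions. The left side of (15) is at most $n_0+l(m+1)-l/2$, which is less than $l(m+1)$. This proves the claim.

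*Step 5: almost every $a$.* For $0\le t<l$, equation (7) gives
$$\delta_a(X(t))=\big(\eta(t)+G(\hat\Lambda,\zeta(t-D))\big)/d(\hat\Lambda),\tag{16}$$
where $\eta_1=\Lambda^{-1}(s-\Theta\Delta x)-\hat K\Delta x-\hat L\Delta r$ and $\eta_2=\Delta z$. Since $d(\hat\Lambda)>0$, the right side is a locally Lipschitz function of $(\mathfrak p,\theta,\hat\theta)$.

Equation (16) is a system of $l(m+1)$ linear equations in $a$, whose coefficients are locally Lipschitz in $\mathfrak p$. It has full row rank. Indeed, inequivalent points give distinct arguments of $\pi_a$, and polynomials of degree $\ell$ interpolate arbitrary values at $l\le\ell$ distinct points.

Locally, $l(m+1)$ coordinates of $a$ are therefore Lipschitz functions of the remaining coordinates and of $(\mathfrak p,\theta,\hat\theta)$. The pair $(\theta,\hat\theta)$ has $2m(n+m)$ entries. By (15), the possible vectors $a$ lie in countably many Lipschitz images of sets of dimension less than $n_a$. They form a null set. The union over all $l$ and $j$ is again null, and any $a$ outside it that satisfies (12) works. ∎

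Fix this $\delta$ from now on.

**Lemma 6.** The following statements hold.

1. There is a $T_1$ such that $|X(T_1)|\le|X(0)|/4$ for every silent orbit on $[0,T_1]$ with $\Delta r=0$.
2. Every bounded silent orbit on $\mathbb Z$ has $\zeta=0$.

*Proof.* Every silent orbit on $\mathbb Z_+$ with $\Delta r=0$ tends to zero. This follows from Lemma 5 if $\hat\Lambda\notin\mathcal L$, and from (11) and (9) otherwise.

We claim that there is a $T_0$ such that every silent orbit on $[0,T_0]$ with $\Delta r=0$ satisfies $|X(t)|\le|X(0)|/2$ for some $t\in[1,T_0]$. If not, take counterexamples of increasing length, and scale them by powers of $\rho$ so that $1\le|X(0)|\le\rho$. By (10) and compactness of $\mathcal P\times\mathcal D$, a diagonal subsequence converges to a silent orbit on $\mathbb Z_+$ with $|X(t)|\ge1/2$. This is a contradiction.

Iterating the claim gives $|X(t)|\le\Gamma^{T_0}2^{-\lfloor t/T_0\rfloor}|X(0)|$ on silent orbits of any length with $\Delta r=0$. This proves statement 1.

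For statement 2, use (11) if $\hat\Lambda\in\mathcal L$. Otherwise, Lemma 5 gives $\Delta r(t)\to0$. As $\Delta r$ is a finite sum of sinusoids, it vanishes identically. Statement 1, applied repeatedly from the distant past, then gives $X=0$. ∎

### D. Boundedness and convergence to a matching solution

We now prove a), b) and c). Let $\tilde\theta=\hat\theta-\theta$ and $E=|\tilde\theta\Delta\varphi|^2/\mathcal N$. The projection $\Pi$ is nonexpansive and $|\Delta\varphi|^2\le\mathcal N$. Hence (8) and (9) give, for $t\ge t_0$,
$$\begin{aligned}\|\tilde\theta(t+1)\|_F^2&\le\|\tilde\theta(t)\|_F^2-E+|B_{\rm m}^\dagger\Delta w|^2/\mathcal N,\\ \|\hat\theta(t+1)-\hat\theta(t)\|_F&\le\sqrt E+|B_{\rm m}^\dagger\Delta w|/\sqrt{\mathcal N}.\end{aligned}\tag{17}$$

*Proof of a).* Put $b=1+\|r\|_\infty+\|w\|_\infty$. All constants below are independent of the plant, the signals and the initial state. By (10), $|X(t+1)|\le3\Gamma|X(t)|$ whenever $|X(t)|\ge b$.

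We claim that there is a $\gamma\in(0,1)$ such that, for $t\ge t_0$,
$$|X|\ge\frac b\gamma\ \text{ on }[t,t+T_1]\quad\text{and}\quad\sum_{i=t}^{t+T_1-1}E(i)\le\gamma\qquad\Longrightarrow\qquad|X(t+T_1)|\le\tfrac12|X(t)|.\tag{18}$$
If not, take counterexamples with $\gamma\to0$. Shift each to $t=0$, and divide its signals by a power of $\rho$ so that $1\le|X(0)|\le\rho$.

The scaled $X$ are bounded on $[0,T_1]$, and the scaled $\Delta r$ and $\Delta w$ tend to zero. Before scaling, $\mathcal N\le(2+\Gamma^2)|X|^2$, so the scaled $\tilde\theta\Delta\varphi$ also tend to zero. By (17), so do the increments of $\hat\theta$. A subsequence thus converges to a silent orbit with $\Delta r=0$ and $|X(T_1)|\ge|X(0)|/2>0$. This contradicts Lemma 6 and proves (18).

Now let $M\ge1/\gamma$. Consider an interval after $t_0$ on which $|X|\ge Mb$, and divide it into $J$ windows of length $T_1$ and a shorter remainder. By (17), the sum of $E$ over these windows is at most $c(1+J/M^2)$, where $c$ does not depend on $M$. So the second condition in (18) fails in at most $J_b=c(1+J/M^2)/\gamma$ windows. Over the $J$ windows, $|X|$ is multiplied by at most
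$$2^{-J}\big(2(3\Gamma)^{T_1}\big)^{J_b}.$$
For a sufficiently large fixed $M$, this is at most a constant times $2^{-J/2}$. The remainder contributes a factor of at most $(3\Gamma)^{T_1}$.

A maximal interval of this kind starts either at $t_0$ or with $|X|\le\Gamma(M+2)b$. Hence
$$|X(t)|\le C_1\lambda_1^{t-t_0}|X(t_0)|+C_1b\qquad(t\ge t_0)$$
for some $C_1$ and $\lambda_1<1$.

This bounds $y$ and $z$. Since $A_{\rm m}$ is Schur, (6) then bounds $x$, and also $u=\Lambda^{-1}(y+r-\Theta x-B_{\rm m}^\dagger w)$. During the first $t_0$ steps, all signals are at most a constant times $|\xi(0)|+b$, because $\hat\theta(t)\in\mathcal D$. This proves a). ∎

*Proof of b).* Let $w=0$ and let $r$ be bounded. By (17), $E$ is summable and $\|\tilde\theta\|_F$ is nonincreasing after $t_0$. Since $X$ is bounded, $\tilde\theta\Delta\varphi\to0$ and $\hat\theta(t+1)-\hat\theta(t)\to0$.

Suppose that $t_j\to\infty$ and that $r(\cdot+t_j)$ converges pointwise to an element of $\mathcal R_q$. Then a subsequence of the shifts of $(X,\hat\theta)$ converges to a bounded silent orbit on $\mathbb Z$. By Lemma 6, this limit has $y=0$.

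If $r\in\mathcal R_q$, every sequence $t_j\to\infty$ has a subsequence of this kind. Therefore $y(t)\to0$. Since $e(t+1)=A_{\rm m}e(t)+B_{\rm m}y(t)$, we obtain $e(t)\to0$. ∎

*Proof of c).* Let $r^*$ be a point of $\mathcal O$ plus a small perturbation, each of whose $m$ components is a sum of $n+1$ sinusoids with nonzero amplitudes. Choose the $m(n+1)$ frequencies in $(0,\pi)$ to be distinct irrational multiples of $\pi$. Then $r^*\in\mathcal R_q$, and $\Delta r^*$ contains the same nonzero frequencies.

The sequence $\Delta r^*$ is persistently exciting of order $n+1$. Indeed, a linear relation among its windows would give, for each component, a polynomial of degree at most $n$ with $2(n+1)$ roots.

By richness, $r^*$ is a limit of shifts of $r$. The corresponding limit orbit has $y=0$, so $(\Delta x,\Delta r^*)$ is a trajectory of the reference model. By Lemma 1, these pairs span $\mathbb R^{n+m}$. So do the vectors
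$$\Delta\varphi=\big(\Delta x,\ \Lambda^{-1}(\Delta r^*-\Theta\Delta x)\big).$$
Silence forces $\hat\theta=\theta$ on the limit orbit. Since $\|\tilde\theta\|_F$ is nonincreasing, $\hat\theta(t)\to\theta$. Thus $\hat K(t)\to K$ and $\hat L(t)\to L$.

Equations (7) and (9) now give $\zeta(t)-g_\Lambda(\zeta(t-D))\to0$. Iterating $\nu$ times, and using uniform continuity on bounded sets, gives $\zeta(t)\to0$. Hence $e(t)\to0$. Finally, $u=Kx+Lr+\Lambda^{-1}y$ shows that $v(t)\to0$. This completes the proof of Theorem 1. ∎

## VI. Tracking Every Reference

### A. A stronger necessary condition

In Theorem 1 the number $q$ is arbitrary, but the law depends on it. We now show that this dependence cannot be removed in general.

**Definition 3.** A compact set $\mathcal L\subset GL_m$ is *spherically trivial* if, for some $k$, the map
$$\mathcal L\times\mathbb S^{m+k-1}\to\mathbb R^{m+k}\setminus\{0\},\qquad(\Lambda,\zeta)\mapsto\operatorname{diag}(\Lambda,I_k)\zeta,$$
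is homotopic to a map that does not depend on $\Lambda$.

In topological terms, $\mathcal L$ becomes trivial under the stable $J$-homomorphism.

**Theorem 2.** Fix any $\Theta$. Suppose that a stationary law is ultimately bounded on the plants $[\Theta\ \ \Lambda]$ with $\Lambda\in\mathcal L$. Suppose also that, for $w=0$, it achieves $e(t)\to0$ for all these plants, all initial states and all periodic references. Then $\mathcal L$ is spherically trivial.

*Proof.* Take $\mathbb B$ and $T$ from Lemma 4, and let $l\ge T$. Let $V=(\xi(t),u(t),r(t))_{t=0}^{l-1}$, with time read modulo $l$. Define a map $F_\Lambda(V)$, between spaces of equal dimension, by three groups of components:

1. $\chi(t+1)-\alpha(\chi(t),x(t),r(t))$ and $u(t)-\beta(\chi(t),x(t),r(t))$;
2. $x(t+1)-A_{\rm m}x(t)-B_{\rm m}(\Theta x(t)+\Lambda u(t))$;
3. $r(t)$.

The zeros of $F_\Lambda$ correspond to periodic orbits of $f_\theta$, so they are bounded uniformly in $\Lambda$. We deform $F_\Lambda$ in two ways, both continuous in $\Lambda$.

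*First deformation.* If groups 1 and 2 vanish, then $V$ is a periodic closed-loop trajectory. Tracking gives $y(t)\to0$, so $y=0$ by periodicity. In other words, $r=\Theta x+\Lambda u$. We may therefore move group 3 along a straight line to $\Theta x(t)+\Lambda u(t)$ without changing the zeros.

The resulting map has the form $W N_\Lambda F'$. Here $F'$ lists the variables $u(t)$, the variables $x(t)$ and group 1, so it does not depend on $\Lambda$. The matrix
$$N_\Lambda=\operatorname{diag}(\Lambda,\dots,\Lambda,I)$$
contains $l$ copies of $\Lambda$. The matrix $W$ is constant. It is invertible because $x(t+1)=A_{\rm m}x(t)$ has no nonzero periodic solution.

*Second deformation.* Consider the components of $F_\Lambda$ that compare $\xi(0)$ with the successor of $\xi(l-1)$. Move them along a straight line to $\xi(0)-f_\theta^l(\xi(0))$. The two expressions agree when all other components vanish, so the zeros do not change.

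Next, in the remaining components of groups 1 and 2, scale the terms subtracted from $\xi(t+1)$ and $u(t)$ down to zero. The zeros stay bounded, since $\xi(0)\in\mathbb B$ determines the other variables recursively. Up to the order of the components, we arrive at
$$\big(\xi(0)-f_\theta^l(\xi(0)),\ \xi(1),\dots,\xi(l-1),\ u,\ r\big).$$
At every zero of this map, $|V|$ is less than the radius of $\mathbb B$. We may thus shrink a large sphere to that radius. On the smaller sphere, Lemma 4 lets us scale $f_\theta^l$ to zero without creating a zero.

*Conclusion.* Write $\simeq$ for homotopy of nonvanishing maps on a large sphere, continuous in $\Lambda$. We have shown that $N_\Lambda F'\simeq W'$ for a constant invertible matrix $W'$. Fix $\Lambda_0\in\mathcal L$. Then $F'\simeq N_{\Lambda_0}^{-1}W'$, so $N_\Lambda N_{\Lambda_0}^{-1}W'\simeq W'$. A fixed change of variable gives $N_\Lambda\simeq N_{\Lambda_0}$.

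Such homotopies extend homogeneously, so we can take direct sums of them. Applying the result for $l$ and for $l+1$, with a sufficiently large identity block, gives
$$\operatorname{diag}(\Lambda,\Lambda_0,\dots,\Lambda_0,I)\simeq\operatorname{diag}(\Lambda,\Lambda,\dots,\Lambda,I)\simeq\operatorname{diag}(\Lambda_0,\Lambda_0,\dots,\Lambda_0,I).$$
Another fixed change of variable shows that $\mathcal L$ is spherically trivial. ∎

**Corollary 1.** Let $m\ge2$, and fix any $\Theta$.

1. If $\mathcal L$ contains all rotations of one coordinate plane, then no law as in Theorem 2 exists.
2. If the orthogonal group $O(m)$ is covered by $N$ compact sets, each admitting a law as in Theorem 2, then $N>m(\ln m-1)$.

*Proof.* We use cohomology with $\mathbb Z_2$ coefficients and three classical facts.

- The Stiefel–Whitney classes $w_i$ of a vector bundle depend only on the fiber homotopy type of its sphere bundle [24].
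- The cohomology suspensions $b_i$ of the universal classes $w_{i+1}$, for $1\le i<m$, generate $H^*(SO(m))$ [25].
- This ring is a tensor product of truncated polynomial algebras, one for each odd $i<m$. The generator has degree $i$, and it is truncated at the least power of two $q_i\ge m/i$ [26, Theorem 3D.2].

A spherically trivial subset of $O(m)$ lies in one component, by invariance of the degree. After multiplication by a reflection, we may assume that it lies in $SO(m)$. By the Tietze theorem and compactness, its homotopy extends to an open neighborhood $U\subset SO(m)$.

Consider the vector bundle over $\mathbb S^1\times U$ with monodromy $\operatorname{diag}(\Lambda,I_k)$. Its sphere bundle is fiber homotopy trivial. Its class $w_{i+1}$ is the product of the generator of $H^1(\mathbb S^1)$ with $b_i|_U$. Hence every class of positive degree in $H^*(SO(m))$ vanishes on $U$.

The class $b_1$ is nonzero on the circle of planar rotations, because this circle generates the fundamental group of $SO(m)$. This proves statement 1.

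If $N'$ such open sets cover $SO(m)$, then every product of $N'$ classes of positive degree vanishes. By the third fact,
$$N'>\sum_{i<m,\ i\text{ odd}}(q_i-1)\ \ge\ \sum_{i<m,\ i\text{ odd}}\Big(\frac mi-1\Big)\ \ge\ \frac m2(\ln m-1).$$
Adding the bounds for the two components proves statement 2. ∎

### B. Discussion on structural assumptions

For the guarantees of Theorem 1, two classes of gains cover $O(m)$ for every $m$. For the tracking of all references, Corollary 1 requires a number of classes that grows at least like $m\ln m$. This holds even for $\Theta=0$, when the state matrix is known and stable.

The law of [1] tracks every bounded reference with no structural assumption. Corollary 1 shows that no ultimately bounded stationary law can do the same. Both of our necessity results concern all initial states. They do not exclude laws that fail only on a thin set.

**Remark 1** (The role of discrete time). Suppose that the maps (5) could be deformed to the identity on a large sphere, continuously in $\Lambda$. The argument at the end of Theorem 2 would then make $\mathcal L$ spherically trivial. Such a deformation exists if all the maps $f_\theta$ send one convex body into its interior. An analogous deformation exists for ultimately bounded flows $\Phi_t$, through $(\xi-\Phi_t(\xi))/t$; compare [13], [16]. For planar rotations, statement (i) can therefore not be obtained from a common quadratic Lyapunov function. Its continuous-time counterpart, for $\dot x=\Lambda u$ and locally Lipschitz laws, is false.

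## VII. Conclusions

We have characterized the prior knowledge needed by continuous, time-invariant, ultimately bounded MRAC in discrete time, for matched plants with measured state, square gain and known bounds. The sign of the determinant is sufficient, and it is necessary once the class contains integrators. With it, one law is robust to bounded disturbances. Without disturbances, that law tracks sums of a prescribed number of sinusoids, and it converges to the matching gains for rich references. For $m\ge2$, the sign does not suffice in general to track every reference.

It remains open whether spherical triviality suffices for every reference, and whether the law can be given a practical dimension. Redundant inputs and output feedback are not treated.
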